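# Sharp Thresholds for Model Comparison

Claude

*Autonomous unpublished manuscript*

## Abstract

The Rel-UME and Rel-FSSD tests of Jitkrittum et al. (2018) decide which of two models fits a sample better. Their threshold comes from a central limit theorem for a fixed, non-degenerate problem. We replace that theorem by a sharp tail bound which needs no non-degeneracy and has a dimension-free error term. The bound gives the exact worst-case asymptotic size of every threshold in a natural class. For Rel-UME with the usual threshold and nominal level 0.05, this size is about 0.25. Adding one eigenvalue to the threshold, with coefficient $1+z^2$ where $z$ is the normal quantile, makes it exactly nominal. Up to an exponentially small term, no valid threshold in the class is lower. The corrected test runs in linear time and asymptotically agrees with the original test on fixed non-degenerate problems.

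## 1 Introduction

When no available model is exactly right, a useful question is which of two models $P,Q$ is closer to the data distribution $R$. Kernel tests answer it by estimating a difference of two squared discrepancies. Bounliphone et al. (2016) used the maximum mean discrepancy (Rel-MMD). Jitkrittum et al. (2018) used discrepancies evaluated at a few test locations. Their tests, Rel-UME and Rel-FSSD, run in linear time and show where one model is better.

These tests are calibrated by asymptotic normality. Theorem 1 of Jitkrittum et al. (2018) fixes the distributions, kernels and locations. It assumes that $P,Q,R$ are distinct, that both discrepancies are positive, and that a covariance matrix is positive definite. Extensions to several models (Lim et al., 2019) and to latent variable models (Kanagawa et al., 2023) also use non-degenerate normal limits. Such limits do not describe two good models whose errors at the chosen locations are of order $n^{-1/2}$. There the limit is not normal, and it depends on parameters that cannot be estimated consistently.

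Several remedies are known. Brück et al. (2023), following Schennach and Wilhelm (2017), obtain a normal limit for an MMD comparison even when $P=Q=R$. They add a noisier statistic, which has to dominate the degenerate fluctuation. For likelihood comparisons, Shi (2015) showed that Vuong's test is not uniformly valid, and repaired it with a modified statistic and a simulated worst-case critical value. For finite-dimensional parameters, Andrews and Mikusheva (2016) and Bei and Navjeevan (2026) give uniformly valid minimum-distance tests. The latter justify the standard critical value in dimension two under geometric conditions, and use a bootstrap otherwise. Drton and Xiao (2016) study Wald statistics at the singular point itself. Le Minh (2026) obtains uniform inference for U-statistics of arrays across regimes in which the limit stays normal. None of these works determines the worst-case size of the kernel tests, or the smallest threshold that makes them valid.

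In this work we answer both questions. We show that, for any number of features, the worst case is a problem with a single noisy feature. This gives a one-dimensional formula for the size, with a finite-sample error bound (Theorem 1). The formula yields an essentially minimal valid threshold in closed form (Theorem 2). The resulting test detects differences of the order of the statistic's standard deviation, and the earlier central limit theorem is recovered in the non-degenerate case (Theorem 3).

The reduction to one dimension is a form of Eldan's (2013) stochastic localization; see Klartag (2018) and the "short needle" theorem in Kook and Vempala (2025). We prove the version we need directly. The passage to non-Gaussian data uses Lindeberg's method, which Huang et al. (2023) applied to unstudentized U-statistics in high dimension.

## 2 Measures of Relative Goodness of Fit

Let $\xi,\xi_1,\dots,\xi_n$, $n\ge2$, be i.i.d. feature vectors in a separable Hilbert space $\mathcal H$, with $\mathbb E\|\xi\|^4<\infty$, mean $\mu$ and covariance $\Sigma$. For a bounded self-adjoint operator $A$, define
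$$S=\langle\mu,A\mu\rangle,\qquad \hat S_n=\frac1{n(n-1)}\sum_{i\ne j}\langle\xi_i,A\xi_j\rangle .$$
We test $H_0\colon S\le0$ against $H_1\colon S>0$. In the following cases $\xi$ has two blocks and $A=\mathrm{diag}(I,-I)$.

**The Rel-UME Statistic.** For locations $V=\{v_j\}_{j=1}^{J_p}$, let $\psi_V(\boldsymbol x)=J_p^{-1/2}(k_X(\boldsymbol x,v_j))_j$. Define $\psi_W$ likewise from a kernel $k_Y$ and $J_q$ locations $W$. With independent $\boldsymbol x\sim P$, $\boldsymbol y\sim Q$, $\boldsymbol z\sim R$, take
$$\xi=\big(\psi_V(\boldsymbol x)-\psi_V(\boldsymbol z),\ \psi_W(\boldsymbol y)-\psi_W(\boldsymbol z)\big).$$
Then $S=U_P^2-U_Q^2$ is the difference of squared UME discrepancies. Using the full kernel feature map instead gives the paired U-statistic form of Rel-MMD.

**The Rel-FSSD Statistic.** Take $\xi=(\boldsymbol\tau_p(\boldsymbol z),\boldsymbol\tau_q(\boldsymbol z))$, the Stein features of the two model densities. Then $S=F_p^2-F_q^2$.

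Put $\nu=4\langle A\mu,\Sigma A\mu\rangle$. Theorems 1 and 2 of Jitkrittum et al. (2018) state that $\sqrt n(\hat S_n-S)\to\mathcal N(0,\nu)$ in these two cases, under assumptions that imply $\nu>0$.

**Slope and Curvature.** Let $\bar\xi$ be the sample mean and $\hat\Sigma$ the sample covariance with divisor $n-1$. The plug-in variance estimate is $\hat\nu=4\langle A\bar\xi,\hat\Sigma A\bar\xi\rangle$. Define
$$\hat w=\sqrt{n\hat\nu},\qquad \hat\lambda=\max\{0,-\lambda_{\min}(\Gamma)\},\qquad \Gamma_{ij}=\frac{\langle\xi_i-\bar\xi,A(\xi_j-\bar\xi)\rangle}{n-1}.$$
The nonzero eigenvalues of $\Gamma$ are those of $A\hat\Sigma$. For Rel-UME and Rel-FSSD, $\hat\lambda$ can therefore be computed in time linear in $n$.

**A Moment Ratio.** Let $\eta=\xi-\mu$ and let $\eta'$ be an independent copy. Put
$$\tau^2=2\,\mathbb E\langle\eta,A\eta'\rangle^2,\qquad\sigma^2=n\nu+\tau^2,$$
so that $\mathrm{Var}(n\hat S_n)=n\nu+\frac n{n-1}\tau^2$. If $\sigma=0$, then $\hat S_n=S$ almost surely and no false rejection can occur. We assume $\sigma>0$ and set
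$$\kappa=\frac1\sigma\max\Big\{\sigma,\ \sqrt n\,\|\langle A\mu,\eta\rangle\|_4,\ \|\langle\eta,A\eta'\rangle\|_4,\ \mathrm{sd}\langle\eta,A\eta\rangle,\ \frac{|\mathrm{tr}A\Sigma|}{\sqrt n}\Big\},$$
where $\|\cdot\|_4$ is the $L^4$ norm.

A bound on $\kappa$ does not exclude degeneracy. For every fixed problem, $\kappa$ is bounded in $n$. In finite dimensions, $\kappa^2\le\mathbb E\langle\eta,\Sigma^+\eta\rangle^2$ for every $\mu$, where $\Sigma^+$ is the pseudoinverse. For Gaussian features of dimension at most $n$, $\kappa\le2$.

## 3 Proposal: Curvature-Corrected Tests

We consider tests that reject $H_0$ when $n\hat S_n>t(\hat w,\hat\lambda)$. Let $\mathcal T$ be the class of Lipschitz functions $t\colon[0,\infty)^2\to[0,\infty)$ that are nondecreasing in each argument, have $t(1,0)>0$, and satisfy $t(aw,a\lambda)=a\,t(w,\lambda)$ for $a>0$. The last condition says that rescaling the features does not change the decision. The original tests use $t_0(w,\lambda)=\Phi^{-1}(1-\alpha)\,w$.

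**The Exact Size.** With $g\sim\mathcal N(0,1)$, define
$$H(t)=\sup_{m\ge0}\ \mathbb P\Big(m^2+1-(m+g)^2>t\big(2|m+g|,1\big)\Big).\tag{1}$$

**Theorem 1** (Sharp tail bound for $\hat S_n$). *Let $t\in\mathcal T$.*

*(a) There is a constant $C$, depending only on $t$, such that for every $n\ge2$, every $\mathcal H$ and $A$, and every law of $\xi$ as above,*
$$\mathbb P\big(n(\hat S_n-S)>t(\hat w,\hat\lambda)\big)\le H(t)+C\kappa^{3/4}n^{-1/8}.$$

*(b) If $\dim\mathcal H<\infty$ and $\langle\eta,\Sigma^+\eta\rangle\le K^2$ almost surely, the error term can be replaced by $C(t,K)(\log n)^{3/2}n^{-1/2}$.*

*(c) The supremum of the rejection probability over Rel-UME problems with $S\le0$ and $\kappa\le2$ converges to $H(t)$. This remains true if we allow only a Gaussian kernel on $\mathbb R$, one shared location, and normal $P,Q,R$ satisfying all the assumptions of Jitkrittum et al. (2018, Theorem 1).*

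The proof is in Sections A.1–A.3 (appendix). Part (c) shows that the usual non-degeneracy assumptions do not improve the worst case. Finding a valid threshold now amounts to solving $H(t)\le\alpha$.

**Theorem 2** (The smallest valid threshold). *Let $0<\alpha<1/2$, $z=\Phi^{-1}(1-\alpha)$, and*
$$t^*(w,\lambda)=zw+(1+z^2)\lambda .$$
*Then $H(t^*)=\alpha$. Conversely, every $t\in\mathcal T$ with $H(t)\le\alpha$ satisfies*
$$t(w,\lambda)\ge t^*(w,\lambda)-C_\alpha\,\lambda\,e^{-w^2/(2\lambda^2)}\qquad(w\ge0,\ \lambda>0),$$
*where $C_\alpha$ depends only on $\alpha$. In particular, $zw+c\lambda$ has worst-case asymptotic size $\alpha$ if and only if $c\ge1+z^2$.*

The proof is in Section A.4. In the usual scaling, the proposed test rejects $H_0$ when
$$\sqrt n\,\hat S_n>z\sqrt{\hat\nu}+\frac{(1+z^2)\hat\lambda}{\sqrt n}.\tag{2}$$
It needs no resampling and no tuning parameter. Since Theorem 1 holds for every value of $S$, the quantity $\hat S_n-t^*(\hat w,\hat\lambda)/n$ is also a lower confidence bound for $S$, with the same error term.

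**Learned Locations.** In practice the kernel and locations are optimized on held-out data. They then change with $n$, and a limit theorem for fixed locations does not apply directly. Theorem 1 does apply, conditionally on the held-out data. The probability that (2) falsely declares $Q$ better at the learned locations is at most $\alpha+C\,\mathbb E\min\{1,\kappa^{3/4}n^{-1/8}\}$, however many locations are used.

**Test Power.** The correction is of order at most $\sigma$, and is negligible in non-degenerate problems.

**Theorem 3** (Power and normal limit).

*(a) If $S>0$, the test (2) fails to reject with probability at most $C_\alpha(1+\kappa^2/\sqrt n)\,\sigma^2/(nS)^2$.*

*(b) Consider any sequence of problems with $\kappa^3/\sqrt n\to0$ and $\tau^2/(n\nu)\to0$. Then $\sqrt{n/\nu}\,(\hat S_n-S)\to\mathcal N(0,1)$ in law and $\hat\nu/\nu\to1$ in probability. The test (2) and the original test agree with probability tending to one.*

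The proof is in Section A.5. Part (b) covers every fixed problem with $\nu>0$. For features with four moments, it therefore contains both theorems of Jitkrittum et al. (2018). For Rel-UME with bounded kernels, $\sigma\le C(1+\sqrt n(U_P+U_Q))$. If $\kappa$ is bounded, part (a) gives power tending to one whenever $\sqrt n(U_P-U_Q)\to\infty$, even if $Q=R$.

The optimality in Theorem 2 is within $\mathcal T$, and (2) can be conservative in a particular degenerate problem. We do not claim that the exponent $1/8$ is optimal.

## 4 Illustrations

The numbers in this section are numerical evaluations of (1), not simulations.

**1. Size of the Original Test.** For $t_0(w,\lambda)=zw$,
$$H(t_0)=\sup_{m\ge0}\{\Phi(r_m-m)-\Phi(-r_m-m)\},\qquad r_m=\sqrt{m^2+1+z^2}-z .$$

| Nominal level | Worst-case size, original | $1+z^2$ | Worst-case size, test (2) |
|---|---|---|---|
| 0.10 | 0.30 | 2.64 | 0.10 |
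| 0.05 | 0.25 | 3.71 | 0.05 |
| 0.01 | 0.19 | 6.41 | 0.01 |

The maximum is near $m=1$. In the corresponding problem, both models miss the data by about one standard error, and the feature of $Q$ is much noisier than those of $P$ and $R$.

**2. Raising the Quantile Alone.** Taking $m=1$ shows that $H(t_0)$ decays no faster than $1/z$. Worst-case size 0.05 would require $z\approx9.6$ in place of $1.645$, and every non-degenerate problem would pay this price. The test (2) keeps the multiplier $1.645$.

## References

I. Andrews and A. Mikusheva. A geometric approach to nonlinear econometric models. *Econometrica*, 2016.

X. Bei and M. Navjeevan. Inference under first-order degeneracy. arXiv:2602.07377, 2026.

W. Bounliphone, E. Belilovsky, M. Blaschko, I. Antonoglou and A. Gretton. A test of relative similarity for model selection in generative models. *ICLR*, 2016.

F. Brück, J.-D. Fermanian and A. Min. Distribution free tests for model selection based on maximum mean discrepancy with estimated parameters. arXiv:2305.07549, 2023.

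M. Drton and H. Xiao. Wald tests of singular hypotheses. *Bernoulli*, 22:38–59, 2016.

R. Eldan. Thin shell implies spectral gap up to polylog via a stochastic localization scheme. *Geom. Funct. Anal.*, 2013.

K. H. Huang, X. Liu, A. Duncan and A. Gandy. A high-dimensional convergence theorem for U-statistics with applications to kernel-based testing. *COLT*, 2023.

W. Jitkrittum, H. Kanagawa, P. Sangkloy, J. Hays, B. Schölkopf and A. Gretton. Informative features for model comparison. *NeurIPS*, 2018. arXiv:1810.11630.

H. Kanagawa, W. Jitkrittum, L. Mackey, K. Fukumizu and A. Gretton. A kernel Stein test for comparing latent variable models. *J. R. Stat. Soc. B*, 2023.

B. Klartag. Eldan's stochastic localization and tubular neighborhoods of complex-analytic sets. *J. Geom. Anal.*, 2018. arXiv:1702.02315.

Y. Kook and S. Vempala. The localization method for high-dimensional inequalities. arXiv:2512.10848, 2025.

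T. Le Minh. Uniform inference for U-statistics of exchangeable arrays under degeneracy. arXiv:2611.11388, 2026.

J. N. Lim, M. Yamada, B. Schölkopf and W. Jitkrittum. Kernel Stein tests for multiple model comparison. *NeurIPS*, 2019.

S. Schennach and D. Wilhelm. A simple parametric model selection test. *J. Amer. Statist. Assoc.*, 2017.

X. Shi. A nondegenerate Vuong test. *Quantitative Economics*, 2015.

A. Yu. Zaitsev. On the Gaussian approximation of convolutions under multidimensional analogues of S. N. Bernstein's inequality conditions. *Probab. Theory Related Fields*, 74:535–566, 1987.

---

# Supplementary

## A Proofs

Throughout, $G\sim\mathcal N(0,I_N)$, $g\sim\mathcal N(0,1)$, $\bar\Phi=1-\Phi$ and $\varphi=\Phi'$. Constants $C$ depend only on $t$ unless stated otherwise. For $t\in\mathcal T$, write
$$z=t(1,0),\qquad\alpha_0=\bar\Phi(z),\qquad\Psi(y)=y^2+t(2y,1).$$
Then $t(w,\lambda)\ge zw$, and $\Psi$ is continuous and strictly increasing on $[0,\infty)$. The event in (1) is $\{\Psi(|m+g|)<m^2+1\}$. Dividing the inequality in (1) by $2m$ and letting $m\to\infty$ gives
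$$H(t)\ge\alpha_0.\tag{3}$$

### A.1 Reduction to Lines

**Lemma 4.** *Let $E\subset\mathbb R^N$ be open, and let $p<\mathbb P(G\in E)$. Let $u$ be a polynomial of degree at most two plus a Lipschitz function. Suppose that $\mathbb Eu(x+gv)\ge0$ whenever $x,v\in\mathbb R^N$, $|v|\le1$ and $\mathbb P(x+gv\in E)>p$. Then $\mathbb Eu(G)\ge0$.*

*Proof.* By mollifying the Lipschitz part and adding a small constant, we can approximate $u$ uniformly from above. So we may assume that $u$ is smooth with bounded second and third derivatives.

Choose a smooth, compactly supported $h$ with $0\le h\le1_E$ and $p_0:=\mathbb Eh(G)>p$. Fix $\rho>0$. The function $u_\rho(x)=u(x)+\rho|x|^4$ is bounded below, so we can choose $L>0$ with $L(p_0-p)^2+\inf u_\rho\ge0$. For $x\in\mathbb R^N$ and $0\preceq\Lambda\preceq I$, let $X\sim\mathcal N(x,\Lambda)$ and define
$$\mathcal J(x,\Lambda)=\mathbb Eu_\rho(X)+\rho\,\mathrm{tr}\Lambda+L\big(\mathbb Eh(X)-p_0\big)^2 .$$
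This function is continuous and tends to infinity with $|x|$, uniformly in $\Lambda$. Let $(x,\Lambda)$ be a minimizer.

Suppose that $\mathrm{rank}\,\Lambda\ge2$. Choose a unit vector $v$ in the range of $\Lambda$ orthogonal to $\mathbb E\nabla h(X)$. For small $r$, $\Lambda_r=\Lambda-r^2vv^\top\succeq0$. Let $Y\sim\mathcal N(x,\Lambda_r)$ be independent of $g$, so that $X$ has the law of $Y+rgv$.

For $\phi\in\{u_\rho,h\}$, expand $\phi(Y\pm rv)$ and $\phi(Y+rgv)$ about $Y$. The second-order terms have equal expectations, and $\mathbb E\partial_v\phi(Y)=\mathbb E\partial_v\phi(X)+O(r^2)$. Hence
$$\mathbb E\phi(Y\pm rv)=\mathbb E\phi(X)\pm r\,\mathbb E\partial_v\phi(X)+O(r^3).$$
For $\phi=h$ the linear term vanishes. The average of the two values $\mathcal J(x\pm rv,\Lambda_r)$ is therefore $\mathcal J(x,\Lambda)-\rho r^2+O(r^3)$, contradicting minimality.

Thus $\Lambda=vv^\top$ for some $|v|\le1$. If $\mathbb Eh(X)>p$, the hypothesis gives $\mathcal J(x,\Lambda)\ge0$. Otherwise the choice of $L$ gives the same conclusion. It follows that
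$$0\le\mathcal J(0,I)=\mathbb Eu(G)+\rho(\mathbb E|G|^4+N).$$
Let $\rho\to0$. ∎

### A.2 The Gaussian Inequality

We first record a standard small-ball bound. If $Y$ is a Gaussian vector with any mean and $\omega^2=\mathbb E|Y|^2>0$, then
$$\mathbb P(|Y|\le a\omega)\le2a\quad(a>0),\qquad\mathbb E|Y|\ge\omega/8.\tag{4}$$
To see this, rotate to independent coordinates with means $m_i$ and variances $v_i$. For $\theta>0$,
$$\mathbb Ee^{-\theta|Y|^2}=\prod_i\frac{e^{-\theta m_i^2/(1+2\theta v_i)}}{\sqrt{1+2\theta v_i}}\le\prod_i\big(1+2\theta(v_i+m_i^2)\big)^{-1/2}\le(1+2\theta\omega^2)^{-1/2}.$$
Markov's inequality with $\theta=1/(2a^2\omega^2)$ gives the first bound. Taking $a=1/4$ gives the second.

**Lemma 5.** *Let $\lambda\ge0$, and let $q$ be a polynomial on $\mathbb R$ of degree at most two with $q''\ge-2\lambda$. Let $d\colon\mathbb R\to\mathbb R^N$ be affine, with $|q'|\le|d|$ and $\bar d:=\mathbb E|d(g)|>0$. Put $\beta=\max\{0,\mathbb Eq(g)\}$. Then*
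$$\mathbb P\big(q(g)>t(|d(g)|,\lambda)\big)\le H(t)+C_1\beta/\bar d,$$
*where $C_1>0$ depends only on $t$.*

*Proof.* Call the probability $\pi$. Let $s=\mathrm{sd}\,q(g)$ and $a=\alpha_0/4$. By (4) and Markov's inequality,
$$\pi\le\mathbb P(|d(g)|\le a\bar d)+\mathbb P(q(g)>za\bar d)\le\frac{\alpha_0}2+\frac{\beta+s}{za\bar d}.$$
If $s\le\alpha_0za\bar d/2$, we are done by (3). It therefore suffices to prove, for $s>0$, that
$$\pi\le H(t)+C\beta/s.\tag{5}$$
We may assume $\beta\le s/2$. By monotonicity of $t$, we may replace $|d|$ by $|q'|$.

If $q$ is linear, then $\pi\le\bar\Phi(z-\beta/s)\le\alpha_0+\beta/s$. Otherwise, after changing the sign of $g$ if necessary,
$$q(g)=\mathbb Eq(g)\pm\ell(Y^2-M^2),\qquad Y=|m+g|,\quad M=\sqrt{m^2+1},$$
with $\ell>0$ and $m\ge0$. Here $|q'(g)|=2\ell Y$ and $s=\ell\sqrt{4m^2+2}\le2\ell M$. The density of $Y$ is less than one.

*Concave case.* Here $\ell\le\lambda$, so $t(2\ell Y,\lambda)\ge\ell\,t(2Y,1)$. The event implies $\Psi(Y)<M^2+\beta/\ell$. Write
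$$\{\Psi<M^2\}=[0,y_1),\qquad\{\Psi<M^2+\beta/\ell\}=[0,y_2),$$
with $y_i=0$ for an empty set. If $y_2\le\alpha_0$, then $\pi\le\alpha_0$. Otherwise,
$$M^2\le\Psi(y_2)\le Cy_2^2,\qquad y_2^2-y_1^2\le\Psi(y_2)-\Psi(y_1)\le\beta/\ell .$$
Hence $y_2-y_1\le\beta/(\ell y_2)\le C\beta/s$. Since $\mathbb P(Y<y_1)\le H(t)$, (5) follows.

*Convex case.* The event implies $(Y-z)^2>z^2+M^2-\beta/\ell$. As $\beta/\ell\le M\le M^2$ and $Y\ge0$, this forces
$$Y>z+\sqrt{M^2-\beta/\ell}\ge z+M-\frac{\beta}{\ell M}.$$
Put $c=M-m\in(0,1]$, so that $M+m=1/c$. Then
$$\pi\le\bar\Phi(z+c)+\bar\Phi(z+1/c)+2\beta/s.$$
For $0<x\le1$, the inequality $\sinh(-2\log x)\ge-2\log x$ gives
$$\frac{\varphi(z+1/x)}{\varphi(z+x)}\le e^{-(x^{-2}-x^2)/2}\le x^2 .$$
Consequently,
$$\bar\Phi(z+1/c)=\int_0^c\varphi(z+1/x)\,x^{-2}\,dx\le\bar\Phi(z)-\bar\Phi(z+c).$$
So $\pi\le\alpha_0+2\beta/s$, which proves (5). ∎

**Proposition 6.** *Let $f(x)=2b^\top x+x^\top Bx-\mathrm{tr}B$ on $\mathbb R^N$, with $B$ symmetric and $4|b|^2+2\|B\|_F^2=1$. Let $\lambda=\max\{0,-\lambda_{\min}(B)\}$. For every $\delta\ge0$,*
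$$\mathbb P\big(f(G)+\delta>t(|\nabla f(G)|,\lambda)\big)\le H(t)+8C_1\delta .$$

*Proof.* The set $E=\{f+\delta>t(|\nabla f|,\lambda)\}$ is open. Suppose that $\mathbb P(G\in E)>p:=H(t)+\gamma$ with $\gamma>0$. We verify the hypothesis of Lemma 4 for
$$u=f+\delta-(\gamma/C_1)|\nabla f| .$$
Let $|v|\le1$ and $\mathbb P(x+gv\in E)>p$. Put $q(r)=f(x+rv)+\delta$ and $d(r)=\nabla f(x+rv)$. Then $q''=2v^\top Bv\ge-2\lambda$ and $|q'|\le|d|$.

If $\bar d>0$, Lemma 5 gives $\mathbb Eq(g)>\gamma\bar d/C_1$. If $\bar d=0$, then $q$ is constant, and it is positive because the line meets $E$. In both cases $\mathbb Eu(x+gv)\ge0$.

Lemma 4 now yields $\delta\ge(\gamma/C_1)\mathbb E|\nabla f(G)|$. Since $\mathbb E|\nabla f(G)|^2=4|b|^2+4\|B\|_F^2\ge1$, (4) gives $\gamma\le8C_1\delta$. ∎

### A.3 Proof of Theorem 1

**Normalization.** It suffices to prove (a) for finite-rank $\Sigma$. Indeed, replace $\xi$ by its projections on an increasing sequence of finite-dimensional subspaces with dense union. For fixed $n$, the statistics $\hat S_n,\hat w,\hat\lambda$ converge almost surely, and $S,\nu,\tau,\kappa$ converge by dominated convergence. The event in (a) is a strict inequality, so Fatou's lemma transfers the bound.

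By rescaling, assume $\sigma=1$. Write $\xi_i-\mu=L\varepsilon_i$, where $\varepsilon_i\in\mathbb R^N$ is centred with identity covariance. Let $\hat\Omega$ be the sample covariance of the $\varepsilon_i$. Set
$$b=\sqrt n\,L^*A\mu,\qquad B=L^*AL,\qquad X=n^{-1/2}\sum_i\varepsilon_i,$$
$$D=b+BX,\qquad D_i=D-n^{-1/2}B\varepsilon_i .$$
Then $4|b|^2=n\nu$ and $2\|B\|_F^2=\tau^2$. With $f$ and $\lambda$ as in Proposition 6, we have $\nabla f(X)=2D$, $\hat w^2=4D^\top\hat\Omega D$, and
$$F:=n(\hat S_n-S)=2b^\top X+\frac1{n-1}\sum_{i\ne j}\varepsilon_i^\top B\varepsilon_j=f(X)-\mathrm{tr}\,B(\hat\Omega-I).\tag{6}$$

For $i\neq j$ we have
$$\big\||B\varepsilon_i|\big\|_4+\|\varepsilon_i^\top B\varepsilon_j\|_4+\|\varepsilon_i^\top D_i\|_4\le C\kappa .\tag{7}$$
The middle term is bounded by the definition of $\kappa$. The first is bounded by Jensen's inequality, since $|B\varepsilon_i|^2=\mathbb E[(\varepsilon_i^\top B\varepsilon_j)^2\mid\varepsilon_i]$. For the last, condition on $\varepsilon_i$ and use $\mathbb E(\sum_jZ_j)^4\le3n\sum_j\mathbb EZ_j^4$ for independent centred $Z_j$.

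Because $\|x^\top G\|_4\le2|x|$ and $\||BG|\|_4\le2\|B\|_F$, (7) remains true when any of the vectors are replaced by independent standard Gaussians, or by zero.

**Step 1: the slope.** We show that
$$\mathbb E(\hat w-2|D|)^2\le C\kappa^2/\sqrt n.\tag{8}$$
Let $a_i=\varepsilon_i^\top D_i$, and let $s_a$ be the sample standard deviation of the $a_i$. The number $\hat w/2$ is the sample standard deviation of $a_i+n^{-1/2}\varepsilon_i^\top B\varepsilon_i$. Sample standard deviation is a seminorm, so $\mathbb E(\hat w/2-s_a)^2\le\kappa^2/n$.

Put $r_i=a_i^2-|D_i|^2$. It has mean zero given $(\varepsilon_j)_{j\ne i}$, and $\mathbb Er_i^2\le C\kappa^4$. Let $a_1',r_1'$ be $a_1,r_1$ with $\varepsilon_2$ set to zero, and define $r_2'$ symmetrically. Averaging over $\varepsilon_1$ or $\varepsilon_2$ shows that
$$\mathbb Er_1'r_2=\mathbb Er_1r_2'=\mathbb Er_1'r_2'=0.$$
Conditional centring contracts $L^2$, so (7) gives
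$$\|r_1-r_1'\|_2\le\|a_1-a_1'\|_4\,\|a_1+a_1'\|_4\le C\kappa^2/\sqrt n .$$
Thus $\mathbb Er_1r_2=\mathbb E(r_1-r_1')(r_2-r_2')\le C\kappa^4/n$, and $\mathbb E|n^{-1}\sum_ir_i|\le C\kappa^2/\sqrt n$.

Second-moment calculations also give
$$\mathbb Ea_i^2\le1,\qquad\mathbb E\Big(\frac1n\sum_ia_i\Big)^2\le\frac Cn,\qquad\mathbb E\big||D_i|^2-|D|^2\big|\le\frac C{\sqrt n}.$$
Together these imply $\mathbb E|s_a^2-|D|^2|\le C\kappa^2/\sqrt n$. Since $(s_a-|D|)^2\le|s_a^2-|D|^2|$, (8) follows.

**Step 2: the curvature.** Let $M=(\varepsilon_i^\top B\varepsilon_j)_{ij}$, with diagonal part $\Delta$ and off-diagonal part $M^\circ$. Then $\Gamma=\Pi M\Pi/(n-1)$, where $\Pi$ is the centring projection on $\mathbb R^n$. We have $\mathbb E\|M^\circ\|_F^2\le n^2\tau^2$ and
$$\mathbb E\|\Delta\|_{\rm op}^2\le2(\mathrm{tr}B)^2+2n\,\mathrm{Var}(\varepsilon_1^\top B\varepsilon_1)\le4\kappa^2n .$$
Hence
$$\mathbb E\hat\lambda^2\le C(\tau^2+\kappa^2/n).\tag{9}$$

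We next show that, for $0<\delta\le1$,
$$\mathbb P(\hat\lambda<\lambda-3\delta)\le Ce_n,\qquad e_n:=\frac{\kappa^3}{\delta^3\sqrt n}.\tag{10}$$
We may assume $\lambda>3\delta$. Take a unit vector $v$ with $Bv=-\lambda v$, and put $p_i=v^\top\varepsilon_i$ and $u=\Pi p$. Since $\lambda|p_i|\le|B\varepsilon_i|$, we have $\|p_i\|_4\le C\kappa/\delta$. By Markov's inequality, the following three bounds hold together outside an event of probability $Ce_n$.

- We have $|p|^2\le n(1+\delta)$, because $|p|^2/n$ has mean one and standard deviation at most $C\kappa^2/(\delta^2\sqrt n)$.
- We have $p^\top M^\circ p\le n(n-1)(-\lambda+\delta)$. The corresponding U-statistic has mean $v^\top Bv=-\lambda$. Its kernel has $L^2$ norm at most $C\kappa^3/\delta^2$, so its standard deviation is at most $C\kappa^3/(\delta^2\sqrt n)$.
- We have $|u^\top Mu-p^\top M^\circ p|\le\delta n(n-1)$. The left side is at most $\|\Delta\|_{\rm op}|p|^2+2\|M^\circ\|_F|p||u-p|$. Since $\mathbb E|u-p|^2=1$, its expectation on $\{|p|^2\le2n\}$ is at most $C\kappa n^{3/2}$.

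When all three hold,
$$(n-1)\hat\lambda|u|^2\ge-u^\top Mu\ge n(n-1)(\lambda-2\delta).$$
As $|u|\le|p|$ and $\lambda\le1$, we obtain $\hat\lambda\ge(\lambda-2\delta)/(1+\delta)\ge\lambda-3\delta$. This proves (10).

**Step 3: part (a).** Mollify the function $r\mapsto t(2|r|,\lambda)$ on $\mathbb R$ at scale $\delta$, and evaluate it at $r=\sqrt{|x|^2+\delta^2}$. This gives a function $\theta$ on $\mathbb R^N$ with $|\theta(x)-t(2|x|,\lambda)|\le C\delta$. Its $k$th derivative along any unit direction is bounded by $C\delta^{1-k}$, for $k=1,2,3$. Define
$$\tilde F=2b^\top X+\frac1n\sum_{i\ne j}\varepsilon_i^\top B\varepsilon_j,\qquad Z=\tilde F-\theta(D).$$
We have $\|F-\tilde F\|_2\le C/n$. Combine this with (8), (10), and the monotonicity and Lipschitz property of $t$. Outside an event of probability $Ce_n$, the inequality $F>t(\hat w,\hat\lambda)$ then implies $Z>-C_2\delta$.

Choose a smooth $\chi\colon\mathbb R\to[0,1]$ that equals one on $[-C_2\delta,\infty)$, vanishes below $-(C_2+1)\delta$, and has $|\chi^{(k)}|\le C\delta^{-k}$ for $k\le3$. The map $(y,x)\mapsto\chi(y-\theta(x))$ has third directional derivatives bounded by $C\delta^{-3}$.

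The pair $(\tilde F,D)$ is affine in each $\varepsilon_i$, with linear part
$$n^{-1/2}\big(2\varepsilon_i^\top D_i,\ B\varepsilon_i\big).$$
Replace the $\varepsilon_i$ one at a time by independent standard Gaussians $G_i$, and expand to second order at each replacement. The expected terms of order at most two agree. By (7), each remainder has expected absolute value at most $C\kappa^3\delta^{-3}n^{-3/2}$. So $\mathbb E\chi(Z)$ changes by at most $Ce_n$ in total.

After all replacements, $X$ is standard Gaussian and
$$\tilde F=f(X)-\frac1n\sum_i(G_i^\top BG_i-\mathrm{tr}B).$$
The last term is centred with variance at most $1/n$. Chebyshev's inequality and Proposition 6 give
$$\mathbb P\big(F>t(\hat w,\hat\lambda)\big)\le H(t)+C\delta+Ce_n .$$
Take $\delta=(\kappa^3/\sqrt n)^{1/4}$. If this exceeds one, (a) is trivial.

**Step 4: part (b).** Here $|\varepsilon_i|\le K$ and $N\le K^2$, and constants may depend on $K$. We use the following consequence of Zaitsev (1987, Theorem 1.1). Let $X$ have covariance $I_N$ and be a sum of independent centred vectors, each of norm at most $\beta$. Then, for all Borel sets $E$ and all $\delta>0$,
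$$\mathbb P(X\in E)\le\mathbb P(G\in E^\delta)+c_1e^{-c_2\delta/\beta},$$
where $E^\delta$ is the $\delta$-neighbourhood of $E$ and $c_1,c_2>0$ depend only on $N$.

Take $\beta=K/\sqrt n$ and $\delta=C_3n^{-1/2}\log n$, with $C_3$ large. We may assume $\delta\le1/2$. By Hoeffding's inequality, $\|\hat\Omega-I\|_F\le\delta$ outside an event of probability $C/n$. When this holds,
$$F\le f(X)+\delta,\qquad\hat w\ge(1-\delta)|\nabla f(X)|,\qquad\hat\lambda\ge(1-\delta)\lambda .$$
The first bound follows from (6). The last holds because $\Gamma$ and $\hat\Omega^{1/2}B\hat\Omega^{1/2}$ have the same nonzero eigenvalues.

The event of interest then implies that $X$ lies in
$$E=\{x:f(x)+C\delta(1+|x|)\ge t(|\nabla f(x)|,\lambda)\}.$$
The set $E^\delta$ is contained in a set of the same form with a larger constant. Finally, $|G|\le C\sqrt{\log n}$ outside an event of probability $C/n$. Zaitsev's bound and Proposition 6 give (b).

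**Step 5: part (c).** The upper bound follows from (a). For the lower bound, fix $m>0$. Take $V=W=\{1\}$ and $h(x)=k(x,1)=e^{-(x-1)^2/2}$. Let
$$R=\mathcal N(0,n^{-4}),\qquad Q=\mathcal N(mn^{-3/2},n^{-2}),\qquad P=\mathcal N(\vartheta_n,n^{-4}).$$
Taylor's formula gives
$$\mathbb E_Qh-h(0)=h'(0)mn^{-3/2}+O(n^{-2}),\qquad\mathbb E_Ph-h(0)=h'(0)\vartheta_n+O(\vartheta_n^2+n^{-4}),$$
with $h'(0)>0$. For large $n$, the intermediate value theorem provides $\vartheta_n\sim mn^{-3/2}$ such that $\mathbb E_Ph=\mathbb E_Qh$.

Then $P,Q,R$ are distinct, $U_P=U_Q>0$, and $S=0$. The covariance $\Sigma$ is positive definite because $h(\boldsymbol x),h(\boldsymbol y),h(\boldsymbol z)$ are independent and non-constant. So all three assumptions of Jitkrittum et al. (2018, Theorem 1) hold.

Multiply $\xi$ by $n/h'(0)$, which changes neither the test nor $\kappa$. Now $\sqrt n\mu\to(m,m)$. Representing $\boldsymbol x,\boldsymbol y,\boldsymbol z$ by three fixed standard normals, we also have $\eta\to(0,g)$ in every $L^p$ with $p<\infty$. Thus $\sigma^2\to4m^2+2$ and
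$$\kappa\to\max\Big\{1,\frac{\max(3^{1/4}m,\sqrt3)}{\sqrt{4m^2+2}}\Big\}<2 .$$
Moreover, $\sqrt n\,\bar\xi\to(m,m+g)$ in law and $\hat\Sigma\to\mathrm{diag}(0,1)$ in probability. Since $n\hat S_n=n\langle\bar\xi,A\bar\xi\rangle-\mathrm{tr}A\hat\Sigma$,
$$(n\hat S_n,\hat w,\hat\lambda)\to\big(m^2+1-(m+g)^2,\ 2|m+g|,\ 1\big)\quad\text{in law}.$$
The limit puts no mass on the boundary of the rejection region, because $\Psi$ is strictly increasing. The rejection probability therefore converges to the probability in (1). That probability is continuous in $m$, so taking the supremum over $m>0$ completes the proof. ∎

### A.4 Proof of Theorem 2

Here $z=\Phi^{-1}(1-\alpha)$. For $t^*$, the event in (1) is $(|m+g|+z)^2<m^2$, which implies $g<-z$. Together with (3), this gives $H(t^*)=\alpha$.

Now suppose that $H(t)\le\alpha$. Let $y=y(m)$ be the $\alpha$-quantile of $|m+g|$. Then $\Psi(y)\ge m^2+1$, since otherwise the probability in (1) would exceed $\alpha$.

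Put $\epsilon=y-m+z$. The equation defining $y$ reads
$$\Phi(-z+\epsilon)-\Phi(-z)=\bar\Phi(y+m).$$
So $\epsilon>0$, $\epsilon\to0$ as $m\to\infty$, and $\epsilon\le C_\alpha\bar\Phi(y+m)$ for large $m$. With $w=2y$,
$$t(w,1)\ge m^2+1-y^2=zw+1+z^2-\epsilon(y+m+z).$$
For large $m$ we have $y+m=w+z-\epsilon\ge w$. Mills' inequality then bounds the subtracted term by $C_\alpha e^{-w^2/2}$.

The function $y(m)$ is continuous and tends to infinity, so this covers all $w\ge w_\alpha$, where $w_\alpha$ depends only on $\alpha$. For $w<w_\alpha$, use $t\ge0$ and enlarge $C_\alpha$. Homogeneity gives the bound for every $\lambda>0$.

For the last assertion, necessity follows by letting $w\to\infty$. Sufficiency follows from $H(t^*)=\alpha$, monotonicity of $H$, and (3). ∎

### A.5 Proof of Theorem 3

Normalize $\sigma=1$. Since $2|b|=\sqrt{n\nu}$ and $\mathbb E|BX|^2=\tau^2/2$, (8) and (9) give
$$\mathbb E(\hat w-\sqrt{n\nu})^2+\mathbb E\hat\lambda^2\le C(\tau^2+\kappa^2/\sqrt n).\tag{11}$$
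This extends to infinite rank by Fatou's lemma, as before.

(a) Failure to reject means that $nS\le t^*(\hat w,\hat\lambda)-F$. By (11) and $\mathbb EF^2\le2$, the right side has second moment at most $C_\alpha(1+\kappa^2/\sqrt n)$. Markov's inequality gives the claim.

(b) Here $\tau\to0$ and $n\nu\to1$. The degenerate part of $F$ has second moment at most $2\tau^2$. The linear part $2\sum_i\langle A\mu,\xi_i-\mu\rangle$ has variance $n\nu$, and the fourth moments of its summands total at most $16\kappa^4/n\to0$. Lyapunov's theorem gives $F\to\mathcal N(0,1)$.

By (11), $\hat w\to1$ and $\hat\lambda\to0$ in probability. So $\hat\nu/\nu\to1$, and both thresholds converge to $z$ in probability. The distribution function of $F$ converges uniformly to $\Phi$. Hence the probability that $F+nS$ lies between the two thresholds tends to zero, whatever the sequence $nS$. ∎
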